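# Prediction-Powered Bootstrap Inference with Scarce Labels and Arbitrary Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Predict-Then-Debias bootstrap builds confidence intervals from a few gold-standard labels and many machine learning predictions. Its existing guarantee is a limit theorem for one fixed predictor and a fixed labeled fraction. We prove a finite-sample bound that is uniform in prediction quality, lets the labeled fraction vanish, and accounts for estimating the tuning matrix from the same bootstrap draws. Suppose about $n$ of $N$ observations are labeled. For smooth estimators with $q>2$ moments, including regressions with imputed covariates, coverage converges to its nominal level uniformly over predictors if and only if $N=o(n^{2-2/q})$. For bounded data the error at each endpoint is $O(\sqrt N/n)$, and this order is attained. For quantiles the critical size is $n^{3/2}$. For smooth estimators, padding the interval by order $n^{1/q-1}$ restores coverage for every $N$, and no valid method can have length of smaller order than this padding.

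## 1 Introduction

A trained model can annotate millions of images or documents for less than it costs an expert to check a few hundred. Prediction-powered methods combine the two sources. The checked records remove the bias of the predictions, and the unchecked records reduce variance. These methods have the most to offer when labels are scarce and the model is accurate. We study whether their confidence intervals can be trusted in that situation.

### 1.1 Problem setup

We adopt the setting of Kluger et al. (2025). The target $\theta\in\mathbb R^d$ is a parameter of the law of a data point $X$. For each of $N$ units we see a proxy $\tilde X_i$, in which any subset of the variables may be imputed. We see $X_i$ only if $I_i=1$, which happens with known probability $\pi(\tilde X_i)$. Define the weights
$$W_i^\bullet=\frac{I_i}{\pi(\tilde X_i)},\qquad W_i^\circ=\frac{1-I_i}{1-\pi(\tilde X_i)}.$$
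A routine $\mathcal A(\text{data};\text{weights})$ supplies three estimates:
$$\hat\theta^\bullet=\mathcal A(X;W^\bullet),\qquad \hat\gamma^\bullet=\mathcal A(\tilde X;W^\bullet),\qquad \hat\gamma^\circ=\mathcal A(\tilde X;W^\circ).$$
The last two estimate the same proxy parameter $\gamma$. The Predict-Then-Debias (PTD) estimator is $\hat\theta^\bullet+\hat\Omega(\hat\gamma^\circ-\hat\gamma^\bullet)$, where $\hat\Omega$ is a tuning matrix.

**Preview example.** A classifier is run on $10^6$ documents to estimate a prevalence near $1/2$, and $200$ documents are checked. It has no false positives, and its false negatives make up $0.5\%$ of the corpus. With probability about $e^{-1}$, no error appears among the checked documents. The classifier then looks perfect, and the 95% interval has half-width about $0.001$ around a value that is off by $0.005$. This rough calculation puts coverage below two thirds. Our results determine when such failures can occur.

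### 1.2 The Predict-Then-Debias bootstrap

Fix a coordinate $j$, and let $\hat\omega$ be row $j$ of $\hat\Omega$. The following procedure is Algorithm 2 of Kluger et al. Taking $\mathcal T=\{j\}$ gives their recommended diagonal tuning, and $\mathcal T=\{1,\dots,d\}$ gives their full tuning.

> **Algorithm 1: PTD bootstrap**
> 1. For $b=1,\dots,B$, resample $N$ rows with replacement, keeping their weights. Recompute $\hat\theta^{\bullet,(b)},\hat\gamma^{\bullet,(b)},\hat\gamma^{\circ,(b)}$.
> 2. Using sample covariances over these draws, set $\hat\omega_{\mathcal T}=\{\widehat{\mathrm{Var}}(\hat\gamma^\bullet_{\mathcal T})+\widehat{\mathrm{Var}}(\hat\gamma^\circ_{\mathcal T})\}^{-1}\widehat{\mathrm{Cov}}(\hat\gamma^\bullet_{\mathcal T},\hat\theta_j^\bullet)$. The other entries are zero. Set $\hat\omega=0$ if the inverse does not exist.
> 3. Let $\hat Q_a$ be the $\lceil aB\rceil$-th smallest of the values $\hat\theta_j^{(b)}=\hat\theta_j^{\bullet,(b)}+\hat\omega^\top(\hat\gamma^{\circ,(b)}-\hat\gamma^{\bullet,(b)})$.
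> 4. Return $\mathcal C=[\hat Q_{\alpha/2},\hat Q_{1-\alpha/2}]$.

Theorem 3.1 of Kluger et al. shows that $\mathbb P(\theta_j\in\mathcal C)\to1-\alpha$. It assumes that $\hat\Omega$ converges and that the bootstrap is consistent at rate $\sqrt N$. They verify the latter for a fixed distribution with $\pi$ bounded away from zero and one.

### 1.3 Our contribution

- Theorem 3.1 bounds the coverage error of Algorithm 1 at every $n$, $N$ and $B$. It assumes neither overlap, bootstrap consistency, nor convergence of $\hat\Omega$. Its constant does not depend on how $\tilde X$ is related to $X$.
- Corollary 3.1 and Theorem 3.2 identify how large $N$ can be. For smooth estimators the condition $N=o(n^{2-2/q})$ is necessary and sufficient, and for $q\ge4$ our rate at each endpoint is attained. For quantiles the critical exponent is $3/2$.
- Theorem 3.3 gives a padded interval with a finite-sample guarantee for all $N$. Proposition 3.1 shows that the order of the padding for smooth estimators is unavoidable.

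Our bound involves a mean-square remainder, which we control from primitive conditions. Bootstrap consistency alone does not control this remainder, so the abstract theorem of Kluger et al. is not formally a special case of ours.

### 1.4 Related work

**Predict-Then-Debias approaches:** The estimator goes back to Chen and Chen (2000) and is related to prediction-powered inference (Angelopoulos et al., 2023a,b). Yang and Ding (2020) and Zrnic (2024) proposed bootstrap versions. Kluger et al. (2025) is the closest work. More recently, Chen et al. (2026) established bootstrap validity for a covariance-calibrated estimator, and Christensen et al. (2026) for regressions with generated labels. We know of no earlier coverage bound for the tuned PTD bootstrap that is uniform over predictors.

**Scarce labels and accurate predictions:** Zhang et al. (2023) treat means under decaying overlap. Mani et al. (2025) quantify the finite-sample cost of tuning, and Lee and Kim (2026) discuss the efficiency of perfect predictors. The mechanism in the preview example is familiar in auditing, where difference estimators undercover when errors are rare (Kaplan, 1973).

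**Bootstrap theory:** Mammen (1992) and Romano and Shaikh (2012) connect bootstrap validity for changing distributions to normal approximation and uniform integrability. Here the PTD variance can be of smaller order than the variances of its components, so approximating each component on its own scale is not enough. We use a rescaling that respects this cancellation, together with an inequality of Chen and Shao (2007). Our lower bounds adapt the Edgeworth calculations of Hall (1988) and the contamination idea of Bahadur and Savage (1956).

## 2 Properties of the PTD estimator with scarce labels

### 2.1 Formal setting and assumptions

Fix $K\ge2$ and $q\in[2,\infty]$, with $1/\infty=0$. Constants $C,c>0$ depend only on $K$, $q$ and the quantile levels. Norms are Euclidean or Frobenius. We write $\Phi$ and $\varphi$ for the standard normal CDF and density, and $z_a=\Phi^{-1}(a)$.

**Assumption 1 (Sampling).** The triples $(I_i,X_i,\tilde X_i)$ are IID, $I\perp X\mid\tilde X$, and for some $n\ge1$,
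$$n/N\le\pi(\tilde X)\le\min\{Kn/N,\ 1-1/K\}.$$

Thus $n$ is the expected number of labels up to a factor $K$. Overlap is the special case $n\asymp N$.

**Assumption 2 (Marginal moments).** There are vectors $G(X)$ and $\tilde G(\tilde X)$ with dimensions and $L_q$ norms at most $K$. Their first $d$ coordinates, $\Psi$ and $\tilde\Psi$, have mean zero, with $\mathrm{Var}(\Psi_j)\ge1/K$ and $\mathrm{Var}(\tilde\Psi)\succeq I_d/K$.

Here $\Psi$ and $\tilde\Psi$ serve as influence functions, and the other coordinates control second-order terms. The assumption restricts the two marginal laws and leaves their coupling arbitrary.

To connect these functions to $\mathcal A$, put
$$\ell=(W^\bullet\Psi,\,W^\bullet\tilde\Psi,\,W^\circ\tilde\Psi),\qquad U=(W^\bullet G-\mathbb EG,\ W^\bullet\tilde G-\mathbb E\tilde G,\ W^\circ\tilde G-\mathbb E\tilde G).$$
Let $\bar\ell^*$ and $\bar U^*$ be their averages over one resample. Let $\hat\zeta^*$ stack the three estimates on that resample, and let $\zeta=(\theta,\gamma,\gamma)$. Define
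$$R=\big(\|\hat\zeta^*-\zeta-\bar\ell^*\|-K\|\bar U^*\|^2\big)_+,\qquad\rho=(\mathbb ER^2)^{1/2}.\tag{1}$$
The expectation covers both the data and the resample. So $\rho$ measures the part of the linearization error that is not quadratic.

### 2.2 Size of the remainder

In the next result, each condition on $(X,\theta)$ is also imposed on $(\tilde X,\gamma)$. All proofs are in the appendices.

**Proposition 2.1.** *Let Assumptions 1 and 2 hold with $G$ as specified below.*

*(i) (Smooth estimators.) Let $\mathcal A$ minimize a weighted sum of convex losses $l_\vartheta$ and project the result onto a fixed ball. The ball has radius at most $K$ and contains the unit ball around $\theta$. If no minimizer exists, any point of the ball is returned. Suppose that within distance $1/K$ of $\theta$ the loss has an $L(x)$-Lipschitz Hessian, that $\mathbb E\dot l_\theta=0$, and that $H=\mathbb E\ddot l_\theta\succeq I_d/K$. Take $G=(-H^{-1}\dot l_\theta,\ddot l_\theta,L)$. Then $\rho=0$, after $K$ is increased to a value depending only on $K$.*

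*(ii) (Quantile-type estimators.) Let $\mathcal A$ take values in a set $\Theta\ni\theta$. Let the scores $\psi_\vartheta$, $\vartheta\in\Theta$, be bounded by $K$, with coordinates in pointwise measurable VC-subgraph classes of index at most $K$. Suppose that for a matrix $H$ with $\|H^{-1}\|\le K$, all $\vartheta\in\Theta$ and all $u>0$,*
$$\|\mathbb E\psi_\vartheta\|\ge\|\vartheta-\theta\|/K,\qquad\|\mathbb E\psi_\vartheta-H(\vartheta-\theta)\|\le K\|\vartheta-\theta\|^2,\qquad\mathbb E\sup_{\|\vartheta-\theta\|\le u}\|\psi_\vartheta-\psi_\theta\|^2\le Ku.$$
*Suppose also that each resampled weighted average score, evaluated at its estimate, has $L_4$ norm at most $Kn^{-3/4}$. Take $G=-H^{-1}\psi_\theta$ and $q=\infty$. Then $\rho\le Cn^{-3/4}$.*

Part (i) applies to means and to linear and logistic regression, whichever variables are imputed. The projection stops rare wild fits from dominating the covariances in step 2.

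Part (ii) applies to quantiles of a law with a positive Lipschitz density on a compact interval. In that case the average score on the labeled rows is at most $\max_iI_iM_i/n$, where $M_i$ is the multiplicity of row $i$ in the resample. The $L_4$ condition follows from $\mathbb E\sum_iI_iM_i^4\le Cn$, and the unlabeled rows are similar.

### 2.3 Optimal tuning and the range of the variance

Let $\omega$ vanish outside $\mathcal T$, with
$$\omega_{\mathcal T}=\{\mathrm{Var}(W^\bullet\tilde\Psi_{\mathcal T})+\mathrm{Var}(W^\circ\tilde\Psi_{\mathcal T})\}^{-1}\mathrm{Cov}(W^\bullet\tilde\Psi_{\mathcal T},W^\bullet\Psi_j).$$
We also allow *fixed tuning*, in which step 2 is replaced by $\hat\omega=\omega$ for any deterministic $\omega$ with $\|\omega\|\le K$. In either case define
$$h=W^\bullet(\Psi_j-\omega^\top\tilde\Psi)+W^\circ\omega^\top\tilde\Psi,\qquad\sigma^2=\mathbb Eh^2/N.$$

**Proposition 2.2.** *Under Assumptions 1 and 2, $\|\omega\|\le C$ and $1/(KN)\le\sigma^2\le C/n$. With estimated tuning, $\sigma^2\le\mathrm{Var}(W^\bullet\Psi_j)/N$, the first-order variance of $\hat\theta^\bullet_j$.*

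Uninformative predictions give $\sigma^2\asymp1/n$, while perfect predictions give $\sigma^2\asymp1/N$ under optimal tuning. A uniform guarantee must cover this whole range.

## 3 Bootstrap confidence intervals

### 3.1 Finite-sample validity of the main algorithm

Let $\Upsilon^2=(h^2/\sigma^2+n\|U\|^2)/N^2$, and put
$$\kappa=N\,\mathbb E\min(\Upsilon^2,\Upsilon^4),\qquad\varepsilon=\sqrt\kappa+\frac1{n\sigma}+\sqrt{\frac\rho\sigma}+\frac1{\sqrt B}.$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, with diagonal, full or fixed tuning. For each $a\in(0,1)$,*
$$\sup_{x\in\mathbb R}\big|\mathbb P(\hat Q_a>\theta_j+\sigma x)-\Phi(z_a-x)\big|\le C\varepsilon.\tag{2}$$
*In particular,*
$$\big|\mathbb P(\theta_j\in\mathcal C)-(1-\alpha)\big|\le C\varepsilon.\tag{3}$$
*For $t\in(0,1]$, the ratio $\mathrm{length}(\mathcal C)/(2z_{1-\alpha/2}\sigma)$ is within $t$ of one with probability at least $1-C\varepsilon/t$.*

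For a fixed distribution with overlap and two moments, $\kappa\to0$ by dominated convergence. We then recover the conclusion of Kluger et al. whenever $\sqrt N\rho\to0$. Higher moments give explicit rates. For $q>2$ define
$$\tau=\frac{\sqrt N}{n^{1-1/q}},\qquad\nu=\min\Big\{\frac q2,\frac q{q-2}\Big\},$$
with $\nu=1$ when $q=\infty$.

**Corollary 3.1.** *Let Assumptions 1 and 2 hold with $q>2$. For every coupling of $X$ and $\tilde X$, the errors in (2) and (3) are at most:*

*(i) $C(\tau^\nu+B^{-1/2})$ if $\rho=0$;*

*(ii) $C\{(N/n^{3/2})^{1/4}+B^{-1/2}\}$ for quantile-type estimators;*

*(iii) $C(n^{-1/2}+B^{-1/2})$, whatever $N$ is, if $\rho=0$, $q\ge4$ and $\sigma^2\ge1/(Kn)$.*

The rate $\tau^\nu$ equals $\sqrt N/n$ for $q=\infty$ and $N/n^{3/2}$ for $q=4$. Part (iii) shows that a large unlabeled sample is harmless unless the predictions reduce the variance by a large factor.

### 3.2 Sharpness of the sample size conditions

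**Theorem 3.2.** *Let $q>2$, $n,B\to\infty$ and $\pi\equiv n/N$. Let $\mathcal A$ be the weighted mean clipped to $[-3,3]$, with estimated tuning. In each case below there are laws, satisfying Assumptions 1 and 2 with an absolute constant $K$ and with $\rho=0$, for which the conclusion holds.*

*(i) If $q\ge4$, $\tau\to0$, $B\ge n$ and $N\ge n^{1+\xi}$ for a fixed $\xi>0$, then for each $a\in(0,1)$,*
$$\mathbb P(\hat Q_a>\theta)=a-\Big\{\frac{(z_a^2+2)\varphi(z_a)}{12\sqrt2}+o(1)\Big\}\tau^\nu.$$

*(ii) If $\tau$ has a finite positive limit, the coverage converges to a number strictly below $1-\alpha$.*

*(iii) If $\tau\to\infty$, the coverage converges to zero.*

*For the weighted median with fixed tuning $\omega=1$, the following holds.*

*(iv) If $N/n^{3/2}\to\infty$, there are laws with $X$ and $\tilde X$ both uniform on $[0,1]$ under which the coverage converges to one, for every $\alpha$.*

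Combine Corollary 3.1(i) with parts (ii) and (iii), applied along subsequences. Over smooth problems with given $q$ and sufficiently large $K$, as $n,B\to\infty$,
$$\sup\big|\mathbb P(\theta_j\in\mathcal C)-(1-\alpha)\big|\to0\quad\Longleftrightarrow\quad N=o(n^{2-2/q}).$$
Part (iv) shows that the exponent $3/2$ in Corollary 3.1(ii) cannot be raised.

*Remark 1.* The matching rate in part (i) concerns each endpoint. Errors at the two endpoints can partly cancel. We do not claim sharp rates for two-sided coverage, for $q<4$, or for quantile-type estimators.

### 3.3 A padded bootstrap procedure

> **Algorithm 2: Padded PTD bootstrap**
> 1. Run Algorithm 1.
> 2. For a deterministic $\Delta>0$, return $\mathcal C_\Delta=[\hat Q_{\alpha/2}-\Delta,\ \hat Q_{1-\alpha/2}+\Delta]$.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold with $q>2$. There is $C_0=C_0(K,q,\alpha)$ such that, for every $N$, if $C_0(n^{1/q-1}+\rho)\le\Delta\le n^{-1/2}$, then*
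$$\mathbb P(\theta_j\in\mathcal C_\Delta)\ge1-\alpha-C(B^{-1/2}+\rho/\Delta).$$
*If also $B\to\infty$ and $\sqrt n\,\Delta\to0$, the length is $O_p(\sigma+\Delta)$. It is $2z_{1-\alpha/2}\sigma\{1+o_p(1)\}$ when in addition $\Delta=o(\sigma)$.*

For smooth estimators the only remaining loss of coverage is Monte Carlo error. We have not made $C_0$ explicit. The choice $\Delta=n^{1/q-1}\log n$ works for these estimators once $n$ exceeds a threshold that depends on neither $N$ nor the coupling.

**Proposition 3.1.** *Let $\mathbb P$ satisfy Assumption 1, with $X$ real and $\|X\|_{L_q}\le K$. Consider any interval that covers $\mathbb EX$ with probability at least $1-\alpha$ under all laws satisfying Assumption 1 with the same law of $(I,\tilde X)$ and with $\|X\|_{L_q}\le K+1$. For every $\lambda\in(0,1)$,*
$$\mathbb P\big(\mathrm{length}\ge\lambda n^{1/q-1}\big)\ge1-2\alpha-K\lambda.$$

This applies even when the predictor is in fact perfect.

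### 3.4 Cluster sampling

Our proofs do not use the form of $X_i$. If IID clusters are labeled as a whole, take $X_i$ to be a cluster and $l_\vartheta$ to be its total loss. Algorithm 1 is then the cluster bootstrap that Kluger et al. propose without a validity theorem. Theorems 3.1 and 3.3 apply with $n$ and $N$ counting clusters. We do not treat their stratified and convolution variants.

## Appendix A. Proofs of the results from Section 2

By Assumption 1, both weights have conditional mean one given $(X,\tilde X)$. Moreover $W^\circ\le K$, and for $k\ge1$,
$$\mathbb E[(W^\bullet)^k\mid X,\tilde X]\le(N/n)^{k-1}.\tag{4}$$

We use Theorem 2.14.1 of van der Vaart and Wellner (1996). For IID $O_1,\dots,O_m$, a measurable VC-subgraph class with envelope $F$, and $k\in\{2,4\}$, it gives
$$\Big\|\sup_f\Big|\frac1m\sum_if(O_i)-\mathbb Ef\Big|\Big\|_{L_k}\le C\Big\|\Big(\frac1{m^2}\sum_iF^2(O_i)\Big)^{1/2}\Big\|_{L_k},\tag{5}$$
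where $C$ depends only on the VC index.

### A.1 Proof of Proposition 2.1

We treat $\hat\theta^*$, the first component of $\hat\zeta^*$. The same arguments apply to the other two.

(i) Let $t=\|\bar U^*\|$, and let $\bar\Psi^*$ be the first component of $\bar\ell^*$. The weighted average loss has gradient $-H\bar\Psi^*$ at $\theta$, of norm at most $Ct$. Near $\theta$, its Hessian is within $t+(K+t)\|\vartheta-\theta\|$ of $H$.

For $t\le c$ the loss is therefore $1/(2K)$-strongly convex on a ball of constant radius. By convexity its minimizer is unique and lies within $Ct$ of $\theta$, so the projection is inactive. Expanding the gradient gives $H(\hat\theta^*-\theta-\bar\Psi^*)=O(t^2)$. For $t>c$, we have $\|\hat\theta^*-\theta-\bar\Psi^*\|\le2K+t\le Ct^2$.

(ii) Let $Z(\vartheta)$ be the resampled weighted average of $\psi_\vartheta$, minus $\mathbb E\psi_\vartheta$. For an envelope $F$, (4) gives
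$$\mathbb E\Big\{N^{-2}\sum_i(W_i^\bullet)^2F^2(X_i)\Big\}^2\le(\mathbb EF^2/n)^2+\mathbb EF^4/n^3.$$
Twice this bound holds for the resample. Apply (5) to the data, and conditionally to the resample. For $u\ge n^{-1/2}$ we obtain
$$\Big\|\sup_\vartheta\|Z(\vartheta)\|\Big\|_{L_4}\le Cn^{-1/2},\qquad\Big\|\sup_{\|\vartheta-\theta\|\le u}\|Z(\vartheta)-Z(\theta)\|\Big\|_{L_4}\le C\sqrt{u/n}.$$
The first bound and the lower bound on $\|\mathbb E\psi_\vartheta\|$ give $\|\hat\theta^*-\theta\|_{L_4}\le Cn^{-1/2}$. Split according to the dyadic size $2^k$ of $\max(1,\sqrt n\|\hat\theta^*-\theta\|)$. By Cauchy–Schwarz and Markov,
$$\mathbb E\|Z(\hat\theta^*)-Z(\theta)\|^2\le C\sum_{k\ge0}2^kn^{-3/2}4^{-k}\le Cn^{-3/2}.$$
Expanding $\mathbb E\psi_\vartheta$ now shows that $H(\hat\theta^*-\theta)+Z(\theta)$ has $L_2$ norm at most $Cn^{-3/4}$. Since $\bar\Psi^*=-H^{-1}Z(\theta)$, the claim follows. ∎

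### A.2 Proof of Proposition 2.2

We have $\mathrm{Var}(W^\bullet\tilde\Psi)=\mathbb E[\tilde\Psi\tilde\Psi^\top/\pi]\succeq NI_d/(K^2n)$. By (4), all the covariances defining $\omega$ are at most $CN/n$ in norm. This gives the upper bounds on $\|\omega\|$ and $\sigma^2$. The lower bound follows from $\mathbb E[h\mid X,\tilde X]=\Psi_j$ and Jensen's inequality.

Finally, $W^\bullet W^\circ=0$, so $\omega$ minimizes $\mathbb Eh^2$ among vectors supported on $\mathcal T$. Comparing with the zero vector gives the last claim. ∎

## Appendix B. Proofs of the upper bounds from Section 3

We first prove a lemma on bootstrap quantiles in an estimated direction. We then rescale the PTD bootstrap so that the lemma applies with the same constants for every predictor.

### B.1 Bootstrap quantiles in an estimated direction

**Lemma B.1** (Chen and Shao, 2007, Theorem 2.1). *Let $O_i$ be independent, and let $\chi_i=\chi_i(O_i)$ have mean zero with $\sum_i\mathbb E\chi_i^2=1$. Put $T=\sum_i\chi_i$. Let $\Gamma$ be a function of all the observations, and let $\Gamma_i$ be a function of all but $O_i$. For an absolute constant $C$,*
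$$\sup_x|\mathbb P(T+\Gamma\le x)-\Phi(x)|\le C\Big\{\sum_i\mathbb E|\chi_i|^3+\mathbb E|T\Gamma|+\sum_i\mathbb E|\chi_i(\Gamma-\Gamma_i)|\Big\}.$$

For the next lemma fix $M\ge1$. Let $y_1,\dots,y_N$ be IID mean-zero vectors of dimension at most $M$, each a function of its own observation. Put $\Sigma=N\mathbb Ey_1y_1^\top$ and assume $\mathrm{tr}\,\Sigma\le M$. Let $Y_b$ be their sum over resample $b$, and let random vectors $A_b$ satisfy
$$\|A_b-Y_b\|\le\beta\|Y_b\|^2+R_b,\qquad\mathbb ER_b^2\le\varrho^2.\tag{6}$$
Write $\hat\Sigma$ for the sample covariance of the $A_b$, with divisor $B$. Let $v$ be fixed with $\|v\|\le M$, and let $\hat v$ satisfy
$$\|\hat v-v\|\le M\|\hat\Sigma-\Sigma\|\quad\text{whenever }\|\hat\Sigma-\Sigma\|\le1/M.\tag{7}$$
Let $Q_a$ be the $\lceil aB\rceil$-th smallest of the values $\hat v^\top A_b$. Set
$$\kappa_0=N\mathbb E\min(\|y_1\|^2,\|y_1\|^4),\qquad\varepsilon_0=\sqrt{\kappa_0}+\beta+\sqrt\varrho+B^{-1/2}+N^{-1}.$$

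**Lemma B.2.** *The following hold with constants depending only on $M$ and $a$.*

*(i) $\mathbb P(\|\hat\Sigma-\Sigma\|>1/M)\le C\varepsilon_0$, and $\mathbb P(|Q_a|>x)\le C(\varepsilon_0+1/x)$ for $x>0$.*

*(ii) If $v^\top\Sigma v=1$, then $\sup_x|\mathbb P(Q_a>x)-\Phi(z_a-x)|\le C\varepsilon_0$. Also $\mathbb P(|Q_{1-a}-Q_a-2z_{1-a}|>t)\le C\varepsilon_0/t$ for $t\in(0,1]$.*

*Proof.* We may assume that $\varepsilon_0$ is below a small constant. Stars on $\mathbb P$ and $\mathbb E$ denote conditioning on the data.

**Truncating the summands.** The event $\mathcal E=\{\max_i\|y_i\|\le1\}$ fails with probability at most $\kappa_0$. Let $\mu=\mathbb E[y_1\mathbf 1\{\|y_1\|\le1\}]$ and $x_i=y_i\mathbf 1\{\|y_i\|\le1\}-\mu$. Then $\|x_i\|\le2$ and
$$N\|\mu\|\le\kappa_0,\qquad\|N\mathbb Ex_1x_1^\top-\Sigma\|\le2\kappa_0,\qquad N\mathbb E\|x_1\|^4\le16\kappa_0.$$
By Cauchy–Schwarz, $N\mathbb E\|x_1\|^3\le C\varepsilon_0$. Define
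$$S=\sum_ix_i,\quad V=\sum_i(x_ix_i^\top-\mathbb Ex_ix_i^\top),\quad\Lambda=\sum_i\|x_i\|^3,\quad\eta_0=\varepsilon_0+\|V\|+\Lambda.$$
These bounds give $\mathbb E\eta_0^2\le C\varepsilon_0^2$. Rosenthal's inequality bounds each fixed moment of $\|S\|$ by a constant. Both facts remain true if one observation is omitted.

Let $D_b$ be the sum of $x_i-S/N$ over resample $b$. On $\mathcal E$ we have $Y_b=S+D_b+N\mu$, so
$$\|A_b-S-D_b\|\le C\varepsilon_0(1+\|S\|^2+\|D_b\|^2)+R_b.\tag{8}$$

**Controlling the Monte Carlo error and the direction.** Suppose $\|V\|\le1$. Then $\sum_i\|x_i\|^2\le C$, so each fixed conditional moment of $\|D_b\|$ is bounded. The conditional covariance of $D_b$ is $\Sigma^*=\sum_ix_ix_i^\top-SS^\top/N$.

Let $\Xi$ be the sum of three discrepancies between the empirical law of $D_1,\dots,D_B$ and their conditional law:

- the norm of the difference of the covariance matrices;
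- the absolute difference of the means of $\|D\|^4$;
- the largest difference of probabilities over the VC class of sets $\{D:u^\top D+w\|D\|^2\le t\}$.

Variance calculations and (5) give $\mathbb E^*\Xi^2\le C/B$ on $\{\|V\|\le1\}$.

Put $\eta=\eta_0+\varepsilon_0\|S\|^2+\Xi$. For a small constant $c_0\le1$, define
$$\mathcal G=\mathcal E\cap\Big\{B^{-1}\sum_bR_b^2\le\varepsilon_0^3\Big\}\cap\{\eta\le c_0\}.$$
Since $\varrho^2\le\varepsilon_0^4$, Markov's inequality gives $\mathbb P(\mathcal G^c)\le C\varepsilon_0$.

On $\mathcal G$, the root mean square over $b$ of $\|D_b\|$ is at most $C$, and that of (8) is at most $C\eta$. Also $\|\Sigma^*-\Sigma\|\le C\eta$. Hence, for $c_0$ small enough that (7) applies,
$$\|\hat\Sigma-\Sigma\|\le C\eta\le1/M,\qquad\|\hat v-v\|\le C\eta.\tag{9}$$
The root mean square of $\hat v^\top A_b$ is then at most $C(1+\|S\|)$, and so is $|Q_a|$. This proves (i).

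**Approximating the bootstrap quantile.** Now let $v^\top\Sigma v=1$. Consider $\|u\|\le C$ with $s_u^2=u^\top\Sigma^*u\ge1/4$, and $|w|\le C\varepsilon_0$. Apply Lemma B.1 conditionally to $u^\top D/s_u$, with perturbation $w\|D\|^2/s_u$.

The third absolute moments sum to at most $C\Lambda$. Removing a summand $g$ from $D$ changes $\|D\|^2$ by at most $\|g\|(2\|D-g\|+4)$, so the other two terms in the lemma are at most $C|w|$. Thus, on $\{\|V\|\le1\}$,
$$\sup_t\big|\mathbb P^*(u^\top D+w\|D\|^2\le t)-\Phi(t/s_u)\big|\le C\eta_0.$$
This bound and the bound supplied by $\Xi$ are uniform in $u$. On $\mathcal G$ we may therefore take $u=\hat v$, for which $|s_{\hat v}-1|\le C\eta$ by (9).

On $\mathcal G$, at most a fraction $\varepsilon_0$ of the draws have $R_b>\varepsilon_0$. By (8), the empirical CDF $\hat F$ of $\hat v^\top A_b$ satisfies
$$\Phi\Big(\frac{t-\hat v^\top S-C\eta}{s_{\hat v}}\Big)-C\eta\le\hat F(t)\le\Phi\Big(\frac{t-\hat v^\top S+C\eta}{s_{\hat v}}\Big)+C\eta.$$
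Invert at level $a$, with $c_0$ small, and put $T=v^\top S$. Using (9) again,
$$|Q_a-T-z_a|\le C(1+\|S\|)\eta\quad\text{on }\mathcal G.\tag{10}$$
The right side has expectation at most $C\varepsilon_0$ on $\mathcal G$. Applying (10) at $a$ and $1-a$ proves the second claim of (ii).

**Passing from quantiles to probabilities.** Let $\Gamma=(1+\|S\|)^3\eta_0$, and let a subscript $-i$ denote omission of observation $i$. Cauchy–Schwarz gives $\mathbb E|T\Gamma|\le C\varepsilon_0$. Since $\|x_i\|\le2$,
$$|\Gamma-\Gamma_{-i}|\le C(1+\|S_{-i}\|)^3\big(\|x_i\|\eta_{0,-i}+\|x_i\|^2+\mathbb E\|x_i\|^2\big).$$
By independence, $\sum_i\mathbb E|v^\top x_i||\Gamma-\Gamma_{-i}|\le C\varepsilon_0$.

We have $\mathrm{Var}(T)=1+O(\kappa_0)$. Lemma B.1, with perturbations $0$ and $\pm t\Gamma$, therefore gives for $t\ge1$
$$\sup_x|\mathbb P(T\le x)-\Phi(x)|\le C\varepsilon_0,\qquad\sup_x\mathbb P(|T-x|\le t\Gamma)\le Ct\varepsilon_0.\tag{11}$$

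By (10), the events $\{Q_a>x\}$ and $\{T+z_a>x\}$ can differ on $\mathcal G$ only if
$$|T+z_a-x|\le C\Gamma(1+\Xi/\varepsilon_0).$$
On $\{\|V\|\le1\}$, we have $\mathbb P^*(1+\Xi/\varepsilon_0\ge2^k)\le C4^{-k}$. Split $1+\Xi/\varepsilon_0$ into dyadic ranges, condition on the data, and use (11). The two events differ with probability at most
$$\mathbb P(\mathcal G^c)+C\sum_{k\ge0}4^{-k}2^k\varepsilon_0\le C\varepsilon_0.$$
The first bound in (11) completes the proof. ∎

### B.2 Proof of Theorem 3.1

For later use we work at any scale $s$ with $\sigma\le s\le\max(\sigma,n^{-1/2})$. Then $\sqrt n\le C/s$. Define a vector with five blocks,
$$y=\frac1N\Big(\frac{W^\bullet(\Psi_j-\omega^\top\tilde\Psi)}s,\ \frac{W^\circ\omega^\top\tilde\Psi}s,\ \sqrt n\,W^\bullet\tilde\Psi_{\mathcal T},\ \sqrt n\,W^\circ\tilde\Psi_{\mathcal T},\ \sqrt n\,U\Big).$$
Because $W^\bullet W^\circ=0$, the first two blocks contribute $\sigma^2/s^2\le1$ to $\mathrm{tr}\,\Sigma$. The others contribute at most $C$, by (4).

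For each resample let $A$ have the corresponding blocks
$$\frac{\hat\theta_j^{\bullet*}-\theta_j-\omega^\top(\hat\gamma^{\bullet*}-\gamma)}s,\quad\frac{\omega^\top(\hat\gamma^{\circ*}-\gamma)}s,\quad\sqrt n(\hat\gamma^{\bullet*}-\gamma)_{\mathcal T},\quad\sqrt n(\hat\gamma^{\circ*}-\gamma)_{\mathcal T},\quad\sqrt n\,\bar U^*.$$
Since $\|\bar U^*\|^2\le\|Y_b\|^2/n$, definition (1) gives (6) with $\beta=C/(ns)$ and $\varrho=C\rho/s$.

Let $\delta=(\hat\omega-\omega)_{\mathcal T}/(s\sqrt n)$, $v=(1,1,0,0,0)$ and $\hat v=(1,1,-\delta,\delta,0)$. Then
$$(\hat\theta_j^{(b)}-\theta_j)/s=\hat v^\top A_b.$$
With fixed tuning, $\delta=0$. With estimated tuning, subtracting $\omega$ in step 2 gives the exact identity
$$\delta=(\hat\Sigma_{33}+\hat\Sigma_{44})^{-1}(\hat\Sigma_{31}-\hat\Sigma_{42}),\tag{12}$$
where subscripts index blocks. The definition of $\omega$ says that $\Sigma_{31}-\Sigma_{42}=0$. Also $\Sigma_{33}\succeq K^{-2}I$. Hence (7) holds with $M=M(K)$, however small $s$ is.

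At $s=\sigma$ we have $v^\top\Sigma v=1$, $\|y\|^2\le2\Upsilon^2$ and $N^{-1}\le C/(n\sigma)$. Thus $\varepsilon_0\le C\varepsilon$, and Lemma B.2(ii) proves the theorem. ∎

### B.3 Proof of Corollary 3.1

Let $t=n^{1/q-1}/s$ and suppose $t\le1$. By (4), $N\mathbb E\|y\|^q\le Ct^q$ for finite $q$. For $q\le4$ this gives $\kappa_0\le Ct^q$. For $4\le q<\infty$, Hölder's inequality between the second and $q$-th moments gives $\kappa_0\le Ct^{2q/(q-2)}$. For $q=\infty$ we have $\|y\|\le Ct$, so $\kappa_0\le Ct^2$.

Since $t\ge cn^{1/q-1/2}$, we also have $1/(ns)=tn^{-1/q}\le Ct^\nu$. Therefore
$$\varepsilon_0\le C\big\{(n^{1/q-1}/s)^\nu+\sqrt{\rho/s}+B^{-1/2}\big\}.\tag{13}$$
Take $s=\sigma$. The resulting bounds on probabilities are trivial if $t>1$. Parts (i) and (ii) follow from $\sigma^2\ge1/(KN)$ and Proposition 2.1. Part (iii) follows from $\sigma^2\ge1/(Kn)$. ∎

### B.4 Proof of Theorem 3.3

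Take $C_0\ge1$, $s=\max(\sigma,\Delta/\sqrt{C_0})$ and $x=\Delta/s\le\sqrt{C_0}$. Since $\nu\ge1$, (13) gives
$$\varepsilon_0\le C\big\{x/C_0+\sqrt{x\rho/\Delta}+B^{-1/2}\big\}\le C(C_0^{-1/4}+B^{-1/2}).$$
We bound $P_-=\mathbb P(\hat Q_{\alpha/2}-\Delta>\theta_j)=\mathbb P(Q_{\alpha/2}>x)$ in three cases.

- If $s>\sigma$, then $x=\sqrt{C_0}$, and Lemma B.2(i) gives $P_-\le C(C_0^{-1/4}+B^{-1/2})$.
- If $s=\sigma$ and $x\ge1$, Lemma B.2(ii) gives $P_-\le\Phi(z_{\alpha/2}-1)+C(C_0^{-1/4}+B^{-1/2})$.
- If $s=\sigma$ and $x<1$, it gives $P_-\le\alpha/2-cx+C\{x/C_0+\sqrt{x\rho/\Delta}+B^{-1/2}\}$. Here $C\sqrt{x\rho/\Delta}\le cx/2+C'\rho/\Delta$.

For $C_0$ large, each case yields $P_-\le\alpha/2+C(B^{-1/2}+\rho/\Delta)$. The upper endpoint is handled in the same way.

For the length, take $s=\max(\sigma,k\Delta)$ with $k\ge1$ fixed. This scale is eventually admissible. By (13) and Lemma B.2(i), the limiting probability that the length exceeds $2\Delta+2ks$ is at most $Ck^{-1/2}$. This proves the $O_p$ claim. If $\Delta=o(\sigma)$, then $\varepsilon_0\to0$ at $s=\sigma$, and Lemma B.2(ii) gives the last claim. ∎

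## Appendix C. Proofs of the lower bounds from Section 3

### C.1 A model with rare prediction errors

In every case of Theorem 3.2, $\pi=n/N\to0$, so assume $\pi\le1/2$. Let $\tilde X$ be a uniform sign and let $e\sim\mathrm{Bernoulli}(p)$ with $p=\lambda/n$. Take $I,\tilde X,e$ independent, and set
$$X=\tilde X+JnN^{-1/2}e,\qquad\text{where }J\lambda^{1/q}\le\tau.$$
The added term has $L_q$ norm at most one. So Proposition 2.1(i) applies with squared loss and an absolute constant $K$. Direct calculation gives $\gamma=0$, $\omega=1-\pi$ and
$$\theta=\frac{J\lambda}{\sqrt N},\qquad\frac h{\sqrt N}=\frac{\tilde X}{\sqrt N}+JI(e-p),\qquad N\sigma^2=1+J^2\lambda(1-p).\tag{14}$$
Put $t_i=h_i/(N\sigma)$. Let $F^*$ be the conditional CDF of their resampled sum, and let $\hat F$ be the empirical CDF of $(\hat\theta^{(b)}-\theta)/\sigma$.

**Lemma C.1.** *Suppose $J\le1$ and $N=O(n^2)$, and let $\iota=n^{-1/2}+B^{-1/2}$. For $k\ge2$ and $u\in(0,1)$, with probability at least $1-C_k\iota^k/u^{k+1}$,*
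$$F^*(x-u)-2u\le\hat F(x)\le F^*(x+u)+2u\quad\text{for all }x.$$

*Proof.* Use the notation of B.2 with $s=\sigma$. The $y_i$ are now bounded, so Rosenthal's inequality, applied twice, bounds every fixed moment of $Y_b$.

If $\|Y_b\|\le\sqrt n/2$, no clipping occurs. Each of the first four blocks of $A_b$ is then the block of $Y_b$ divided by an average weight, which is within $\|Y_b\|/\sqrt n$ of one. Otherwise we use (6) with $\beta\le C\sqrt N/n\le C$. In both cases,
$$\|A_b-Y_b\|\le C(1+\|Y_b\|)^3/\sqrt n.$$

The numerator and denominator of (12) are within $O(\iota)$ of their population values in every $L_k$. To see this, make three replacements:

- Replacing $A_b$ by $Y_b$ costs $O(n^{-1/2})$.
- Replacing sample covariances by conditional ones costs $O(B^{-1/2})$.
- Replacing these by $\Sigma$ costs $O(n^{-1/2})$, by Rosenthal's inequality. This is because each entry in (12) involves block 3 or 4 of $y_i$, and these blocks are bounded by $2n^{-1/2}$.

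The population numerator is zero and the denominator is at least one. It follows that $\mathbb P(|\hat v^\top A_b-v^\top Y_b|>u)\le C_k(\iota/u)^k$. Apply Markov's inequality to the fraction of such draws, and the Dvoretzky–Kiefer–Wolfowitz inequality to the values $v^\top Y_b$. ∎

The next lemma needs no Cramér condition, because the unlabeled observations supply the smoothing.

**Lemma C.2.** *Let $\chi_1,\dots,\chi_N$ be IID with mean zero, variance $1/N$ and $|\chi_i|\le CJ$, where $J\to0$. Suppose $\chi_i$ has two atoms of mass at least $c$, separated by a distance of exact order $N^{-1/2}$. With $m_3=N\mathbb E\chi_1^3$, uniformly in $x$,*
$$\mathbb P\Big(\sum_i\chi_i\le x\Big)=\Phi(x)-\frac{m_3}6(x^2-1)\varphi(x)+O(J^2+N^{-1/2}).$$

*Proof.* Let $f$ be the characteristic function of the sum. The two atoms give $|f(t)|\le e^{-ct^2}$ for $|t|\le c\sqrt N$. We have $|m_3|\le CJ$ and $N^{-1}\le N\mathbb E\chi_1^4\le CJ^2$. For $|t|\le J^{-1/3}$, Taylor expansion therefore gives
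$$f(t)=e^{-t^2/2}\big\{1-\mathrm i\,m_3t^3/6+O(J^2(t^4+t^6))\big\}.$$
Apply Esseen's smoothing inequality with cutoff $c\sqrt N$. The range $|t|>J^{-1/3}$ contributes $o(J^2)$. ∎

### C.2 Proof of Theorem 3.2

**Part (i).** Take $J=\tau^\nu$ and $\lambda=J^{-2}$. Then $J\lambda^{1/q}=\tau$, $J\ge n^{-1/2+\xi/2}$ and $p\to0$. By (14), $|t_i|\le2J$ and $m_3=N\mathbb Et_1^3=\{2^{-3/2}+o(1)\}J$.

Let $T=\sum_it_i$. By Rosenthal's and Markov's inequalities, with probability $1-o(J)$,
$$|T|\le J^{-1/4},\qquad\Big|\sum_it_i^2-1\Big|\le J^{3/4},\qquad\Big|\sum_it_i^3-m_3\Big|\le J^{3/2},$$
and each sign of $\tilde X$ occurs on at least $N/8$ unlabeled units. These units provide the atoms $\pm1/(N\sigma)$. On this event the bootstrap standard deviation is $1+\frac12\sum_i(t_i^2-N^{-1})+o(J)$, and the bootstrap skewness is $m_3+o(J)$.

Apply Lemma C.2 conditionally, and apply Lemma C.1 with $u=n^{-1/2+\xi/4}=o(J)$ and $k$ large. Writing $z=z_a$ and inverting, we obtain with probability $1-o(J)$
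$$\frac{\hat Q_a-\theta}\sigma=\sum_i\Big\{t_i+\frac z2(t_i^2-N^{-1})\Big\}+z+\frac{m_3}6(z^2-1)+o(J),$$
where the $o(J)$ bound is deterministic.

The sum has variance $1+zm_3+O(J^2)$ and third cumulant $m_3+O(J^2)$. Its summands still have two suitable atoms. A second use of Lemma C.2 gives
$$\mathbb P(\hat Q_a\le\theta)=1-a+m_3\varphi(z)\Big\{\frac{z^2}2-\frac{z^2-1}6-\frac{z^2-1}6\Big\}+o(J).$$
The expression in braces equals $(z^2+2)/6$, which proves (i).

**Part (ii).** Take fixed $J,\lambda\in(0,1)$ with $J<\lim\tau$. The variables $N^{-1/2}\sum_i\tilde X_i$ and $\sum_iI_ie_i$ converge to independent $Z\sim\mathcal N(0,1)$ and $\mathrm{Poisson}(\lambda)$ variables.

Given $k$ observed errors, the number of bootstrap draws falling on them converges to $\mathrm{Poisson}(k)$. Given that number, the remaining draws are IID from the other units and obey the CLT. Also, $p$ times the number of resampled labels converges to $\lambda$.

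Let $c_{k,a}$ be the $a$-quantile of $\mathcal N(0,1)+J\,\mathrm{Poisson}(k)$, with independent summands. By (14) and Lemma C.1, given $k$ errors, $\sqrt N(\hat Q_a-\theta)$ converges in law to $Z+c_{k,a}-J\lambda$. The limiting miscoverage is therefore
$$\sum_{k\ge0}\frac{e^{-\lambda}\lambda^k}{k!}\big\{\Phi(c_{k,\alpha/2}-J\lambda)+\Phi(J\lambda-c_{k,1-\alpha/2})\big\}=\alpha+\lambda\{g(J)-\alpha\}+O(\lambda^2),$$
where $g(J)=\Phi(c_{1,\alpha/2})+\Phi(-c_{1,1-\alpha/2})$.

Let $z=z_{1-\alpha/2}$. The CDF of $\mathcal N(0,1)+J\,\mathrm{Poisson}(1)$ is smooth in its argument and in $J$, and its first four cumulants are $J$, $1+J^2$, $J^3$ and $J^4$. Taylor expansion shows that the two quantiles are $m\pm(z+w)+O(J^5)$, where
$$m=J+\frac{J^3(z^2-1)}6,\qquad w=\frac{zJ^2}2+\frac{J^4(z^3-6z)}{24}.$$
Hence
$$\frac{g(J)-\alpha}{\varphi(z)}=-2w+zw^2+m^2\{z+(1-z^2)w\}+\frac{m^4(z^3-3z)}{12}+O(J^5)=\frac{z(z^2+5)}{12}J^4+O(J^5).$$
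Choose $J$ small enough that $g(J)>\alpha$, and then choose $\lambda$ small.

**Part (iii).** Take $J=\tau$ and $\lambda=\tau^{-1/2}$, so that $\sqrt N\theta=\tau^{1/2}\to\infty$. With probability at least $1-\lambda\to1$, the observed data coincide with those of the perfect model $X=\tilde X$. It suffices to show that both endpoints are $O_p(N^{-1/2})$ in that model.

There the draws are $\hat\omega\hat\gamma^{\circ,(b)}+(1-\hat\omega)\hat\gamma^{\bullet,(b)}$, with
$$1-\hat\omega=\frac{\widehat{\mathrm{Var}}(\hat\gamma^\circ)}{\widehat{\mathrm{Var}}(\hat\gamma^\bullet)+\widehat{\mathrm{Var}}(\hat\gamma^\circ)}.$$
Each clipped mean is at most $C$ times the norm of its own block of $\bar U^*$. So $\mathbb E(\hat\gamma^{\circ*})^2\le C/N$ and $\mathbb E(\hat\gamma^{\bullet*})^2\le C/n$. Lemma B.2(i) at scale $s=n^{-1/2}$ shows that the denominator exceeds $c/n$ with probability tending to one. Thus $1-\hat\omega=O_p(n/N)$. The draws have root mean square $O_p(N^{-1/2})$, so both endpoints are of that order.

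**Part (iv).** Choose integers $k\le n^{3/4}$ with $k/\sqrt n\to\infty$ and $nk/N\to0$. Divide $[0,1]$ into $k$ equal bins. For each unit pick a bin uniformly, and draw $X$ and $\tilde X$ independently and uniformly from it.

In any resample the two labeled medians lie in the same bin. Let $D$ be their difference. The PTD draw is $\theta+D+O_p(N^{-1/2})$. We first show that $\sqrt N|D|\to\infty$ in probability.

Suppose $m$ independent uniforms on $[0,1]$ carry fixed positive integer weights $w_i$ with total $w$. A point $i$ located at $x$ is a given weighted quantile only if the weight of the other points below $x$ takes one of $w_i$ specified values. By the Kolmogorov–Rogozin inequality, each value has probability at most $C/\sqrt{mx(1-x)}$. So the weighted quantile has density at most
$$Cw/\sqrt{mx(1-x)}.\tag{15}$$

By Chernoff bounds, with probability tending to one every bin contains of order $n/k$ labeled units of the resample, counted with or without multiplicity. Here we use that multinomial occupancy indicators are negatively associated.

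Apply (15) to all labeled units, given the labels and multiplicities. The median of $X$ has density $O(\sqrt n)$ near $1/2$, and it equals $1/2+O_p(n^{-1/2})$. Its relative position within its bin is therefore bounded away from $0$ and $1$ in probability.

Next condition also on the bins and on all the $\tilde X_i$, and apply (15) within the median bin. Away from the edges of that bin, the median of $X$ has conditional density $O(\sqrt{nk})=o(\sqrt N)$. This proves that $\sqrt N|D|\to\infty$ in probability.

Now take two resamples. By Proposition 2.1(ii) and the conditional CLT, $\sqrt n$ times the difference of their labeled $X$-medians has a nondegenerate normal limit. Bins have width $o(n^{-1/2})$, so the two median bins differ with probability tending to one.

Given the labels, multiplicities and bins, the two values of $D$ are then independent. Each is symmetric, because $X$ and $\tilde X$ can be exchanged within a bin. The fraction of PTD draws below $\theta$ therefore has mean tending to $1/2$ and second moment tending to $1/4$, and so converges to $1/2$ in probability. The same holds for the fraction above $\theta$, so the coverage tends to one. ∎

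### C.3 Proof of Proposition 3.1

Let $X'=X+n^{1/q}e$, with $e\sim\mathrm{Bernoulli}(\lambda/n)$ independent of everything else. Then $\|X'\|_{L_q}\le K+1$ and $\mathbb EX'-\mathbb EX=\lambda n^{1/q-1}$. The two observed data sets differ only if a labeled unit has $e=1$, which has probability at most $K\lambda$. Under $\mathbb P$, the interval therefore contains both means with probability at least $1-2\alpha-K\lambda$. ∎
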